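# Geometric Ensembles Need Not Converge to a Point: Counterexamples and Lower Bounds for Target Mirror Descent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Target Mirror Descent (TMD) lets several algorithms share one dual update and average their primal states. Such a *geometric ensemble* has been claimed to inherit the convergence guarantees of TMD. We test this claim on the simplest ensemble, in which the target is a proximal step and every mirror map is the Euclidean projection. Run alone, such a member converges on every continuous monotone variational inequality over a convex body. We construct a convex minimization problem in $\mathbb R^3$, with Lipschitz gradient, on which two or more members fail to converge from almost every feasible initialization near a given solution: their average oscillates forever along a segment of solutions. A second example, in $\mathbb R^4$, has a semialgebraic feasible set. No such example exists in the plane, on a polytope, or on a strictly convex body. Rates are not inherited either. On strongly monotone problems, a lone member with a feasible start converges exponentially. For ensembles, the time-averaged error is $O(t^{-1/2})$, and this exponent cannot be improved over all convex bodies by any shared update bounded by a multiple of the error.

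## I. Introduction

Chen, Kizilkale, and Arcak [1] introduced Target Mirror Descent for monotone variational inequalities (VIs). Its dual update does not involve the mirror map, so several algorithms can follow one update, evaluated at the average of their primal states. This geometric ensemble is again a TMD, with a synthesized mirror map [1, Theorem 2]. From this reduction, [1] concludes that ensembles enjoy both of its guarantees: approach to the solution set [1, Theorem 1] and convergence to a single solution [1, Corollary 1].

The reduction is correct, but the second conclusion is not. The difficulty resembles integrator windup. A projection whose dual state is infeasible outputs a boundary point, so a feasible target cannot push that state farther out. The average of two different boundary points, however, can be an interior point. The target can then lie farther out than the average, and the dual states can escape to infinity.

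Nonconvergence of a single mirror method is known for purpose-built Legendre functions, from Bolte and Pauwels [2] and, for policy mirror descent, Li and Wei [3]. Pauwels [4] showed that the classical conditions behind Bregman convergence proofs force a compact domain to be a polytope. Azizian et al. [5] showed that regularizers that are singular at the boundary can turn linear rates into sublinear ones. In these works the defect belongs to the chosen regularizer. Here every member is Euclidean and converges on its own, and the defect is created by averaging. Boudou et al. [6] showed that non-affine aggregation of gradients destroys monotonicity; our failures occur for the arithmetic mean of primal states.

Our contributions are the following. Unless stated otherwise, they concern the proximal target and Euclidean members.

- We construct problems in $\mathbb R^3$ and $\mathbb R^4$ on which ensembles do not converge, even when the members start arbitrarily close together (Theorem 1). The same holds for ensembles of discrete proximal point algorithms (Corollary 1).
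- We prove that ensembles of arbitrary continuous, strongly convex members do converge on planar bodies, polytopes, and strictly convex bodies (Theorem 2). Dimension three is therefore minimal.
- For strongly monotone problems, we prove polynomial lower bounds that hold for whole classes of shared updates (Theorem 3). Exponential convergence survives on polytopes and is lost on every body with uncountably many extreme points (Theorem 4).

Section II recalls TMD and shows that lone members converge. Section III presents the counterexamples and the cases in which convergence is inherited. Section IV treats rates.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $P_{\mathcal X}$ the projection onto $\mathcal X$, $\mathcal N_{\mathcal X}$ the normal cone, and $[\cdot]_+$ the positive part. Superscripts index members, and $\operatorname{avg}$ is the mean over members. Subscripts on $f$ and $q$ denote partial derivatives. Positive constants $c,C$ may depend on the problem, the number of members, and the initial states. We write $A\asymp B$ if $cB\le A\le CB$ for all large times.

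## II. Preliminaries

### A. Target Mirror Descent

Throughout, $\mathcal X\subset\mathbb R^n$ is a convex body (compact and convex, with nonempty interior), and $F:\mathcal X\to\mathbb R^n$ is continuous and monotone. The solution set
$$\operatorname{SOL}=\{p\in\mathcal X:\langle F(p),x-p\rangle\ge0\ \ \forall x\in\mathcal X\}$$
is then nonempty, compact, and convex.

For $h$ continuous and 1-strongly convex on $\mathcal X$, let $h^*(z)=\max_{x\in\mathcal X}\{\langle z,x\rangle-h(x)\}$. The TMD dynamics is
$$\dot z=\alpha\big(S(T(x))-S(x)\big)-\beta\Phi(x),\qquad x=\nabla h^*(z),$$
where $T=(S+\Phi+\mathcal N_{\mathcal X})^{-1}\circ S$.

Except in Theorem 3 and Remark 2, we use the *proximal design* $\alpha=1$, $\beta=0$, $S=I$, $\Phi=F$. It satisfies conditions C1–C4 and C2$^+$ of [1]. Its target $T$ is the resolvent of $F+\mathcal N_{\mathcal X}$, which is firmly nonexpansive and has fixed point set $\operatorname{SOL}$ [7]. Hence
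$$\langle T(x)-x,\,x-p\rangle\le-\|T(x)-x\|^2\qquad\forall p\in\operatorname{SOL}.\tag{1}$$

### B. Geometric Ensembles

An ensemble of $N$ members with functions $h^1,\dots,h^N$ evolves by
$$\dot z^i=T(x)-x,\qquad x^i=\nabla(h^i)^*(z^i),\qquad x=\operatorname{avg}x^i.\tag{2}$$
A member is *Euclidean* if $h^i=\frac12\|\cdot\|^2$, so that $x^i=P_{\mathcal X}(z^i)$.

The displacement $z=z^i-z^i(0)$ is common to all members. As in [1, Theorem 2], we have $x=\nabla\Psi(z)$, where
$$\Psi(z)=\operatorname{avg}\,(h^i)^*(z+z^i(0)),\qquad h^{\rm en}=\Psi^*.$$
The gradient of $\Psi$ is 1-Lipschitz, and $\Psi$ differs from the support function of $\mathcal X$ by a bounded amount. Thus $h^{\rm en}$ is lower semicontinuous, 1-strongly convex, and bounded on its domain $\mathcal X$. We use the Fenchel coupling [8]
$$V_p(z)=h^{\rm en}(p)+\Psi(z)-\langle p,z\rangle\ \ge\ \tfrac12\|x-p\|^2,$$
which vanishes when $x=p$.

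**Lemma 1.** *Along (2), $V_p$ is nonincreasing for every $p\in\operatorname{SOL}$, and $x(t)$ approaches $\operatorname{SOL}$. If $z(t)$ is bounded, then $x(t)$ converges.*

*Proof.* By (1), $\dot V_p=\langle T(x)-x,x-p\rangle\le-\|T(x)-x\|^2$. Since $T(x)-x$ is Lipschitz in time, Barbalat's lemma gives $T(x)-x\to0$. So every cluster point of $x(t)$ is a solution. If $\bar z$ is a cluster point of $z(t)$, then $p=\nabla\Psi(\bar z)$ is a solution and $V_p(\bar z)=0$. Hence $V_p\to0$ and $x\to p$. ∎

**Proposition 1.** *A lone Euclidean member converges to a solution from every initial dual state.*

*Proof.* Here $x=P_{\mathcal X}(z^1)$ and $T(x)\in\mathcal X$, so
$$\tfrac{d}{dt}\tfrac12\operatorname{dist}(z^1,\mathcal X)^2=\langle z^1-x,T(x)-x\rangle\le0.$$
The dual state is bounded, and Lemma 1 applies. ∎

## III. Nonconvergence of Geometric Ensembles

### A. Two counterexamples

Write points as $x=(a,b,s)\in\mathbb R\times\mathbb R^d\times\mathbb R$. Define
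$$q(b,s)=\|b\|^2\Big(1+s^2+\tfrac14 s\,\chi(b)\Big),\qquad q(0,s)=0,$$
$$\mathcal X=\Big\{b\in[0,1]^d,\ \ |s|\le\tfrac1{20},\ \ q(b,s)\le a\le3\Big\},$$
$$f(x)=\frac12\int_0^{1/8}\big[a-\kappa\langle v(\kappa),b\rangle\big]_+^2\,e^{-1/\kappa}\,d\kappa,\qquad F=\nabla f.$$
We consider two choices of $d$, $\chi$, and $v$.

- **Problem A** (in $\mathbb R^3$): $d=1$, $\chi(b)=\sin\log b$, and $v\equiv1$.
- **Problem B** (in $\mathbb R^4$): $d=2$, $\chi(b)=(b_1^2-b_2^2)/\|b\|^2$, and $v(\kappa)=\frac14(2+\sin\omega,\,2-\sin\omega)$ with $\omega=\log\log(1/\kappa)$.

In Problem B, $\mathcal X$ is a box cut by one quartic inequality. Lemma 2 below shows that $\mathcal X$ and $f$ are convex and that $\operatorname{SOL}=\{(0,0,s):|s|\le\frac1{20}\}$.

**Theorem 1.** *Consider Problem A or B with $N\ge2$ Euclidean members. Suppose that $z^i(0)\in\mathcal X$ and $\|z^i(0)\|\le\frac1{100}$ for all $i$, and that no coordinate of $b$ has the same value in all the initial states. Then $x(t)$ does not converge. Its cluster points form a nondegenerate segment of solutions.*

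The excluded initializations form a null set, and the members may start arbitrarily close together.

The proof has three parts. Disagreement keeps the average inside $\mathcal X$, by a margin that the very flat $f$ cannot close. The dual states then escape in a direction almost orthogonal to the error, which dissipates too little to release the members from the boundary. Finally, the boundary pushes the members along $\operatorname{SOL}$, in a direction that keeps reversing. Using flatness to prescribe gradient directions is in the spirit of [2].

### B. Analysis of the counterexamples

**Lemma 2.** *For $b\in[0,1]^d$ and $|s|\le\frac1{20}$:*

- *(Q1) $0.98\|b\|^2\le q\le1.02\|b\|^2$, $\ q_s=\|b\|^2(2s+\chi/4)$, and $q_{b_l}=\theta_lb_l$ with $\theta_l\in[1.97,2.04]$.*
- *(Q2) $\nabla q$ is Lipschitz, and $\nabla^2q\succeq\operatorname{diag}(I,\|b\|^2)$ for $b\neq0$.*

*The function $f$ is convex on $\mathbb R^{d+2}$, with Lipschitz gradient, $f_s=0$, and $-f_a/8\le f_{b_l}\le0$. For $a>0$ and $b\ge0$:*

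- *(F1) $f>0$, $f_a>0$, and $\|\nabla f\|\le a\exp(-\max\{8,\|b\|/(8a)\})$.*
- *(F2) If $a\le\|b\|/64$, then $2f+\|\nabla f\|^2\le C\,(a^2/\|b\|)\,f_a$.*

*Proof.* In Problem A, put $\gamma=\cos\log b$. Then
$$\theta=2(1+s^2)+\tfrac s4(2\chi+\gamma),\qquad q_{bb}=2(1+s^2)+\tfrac s4(\chi+3\gamma),\qquad q_{bs}=b\big(4s+\tfrac14(2\chi+\gamma)\big).$$
In Problem B,
$$\theta_l=q_{b_lb_l}=2(1+s^2)\pm\tfrac s2,\qquad q_{b_1b_2}=0,\qquad q_{b_ls}=b_l\big(4s\pm\tfrac12\big).$$
This gives (Q1). In both cases the second derivatives are bounded, $\nabla_b^2q\succeq1.9I$, $\|\nabla_bq_s\|\le0.8\|b\|$, and $q_{ss}=2\|b\|^2$. This gives (Q2).

Convexity, the Lipschitz gradient, and the sign properties of $f$ follow from its definition. In particular, $\|\nabla f\|\le2f_a$.

Let $G(\kappa)=\kappa\langle v(\kappa),b\rangle$ and $\rho(\kappa)=e^{-1/\kappa}$. Since $\log(1/\kappa)>2$ on $(0,\frac18]$,
$$\|b\|_1/8\le G'(\kappa)\le\|b\|_1.\tag{3}$$
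So the integrand of $f_a=\int_0^{1/8}[a-G]_+\rho$ vanishes for $\kappa>8a/\|b\|$, which gives (F1).

If $a\le\|b\|/64$, then $G(\kappa_0)=a$ for some $\kappa_0\le\frac18$ with
$$a/\|b\|_1\le\kappa_0\le8a/\|b\|_1.$$
Using $\rho=\kappa^2\rho'$ and integrating by parts,
$$2f\le\kappa_0^2\int_0^{\kappa_0}(a-G)^2\rho'=2\kappa_0^2\int_0^{\kappa_0}(a-G)G'\rho\le128\frac{a^2}{\|b\|}f_a.$$
Also $\|\nabla f\|^2\le2f_a\|\nabla f\|\le16(a^2/\|b\|)f_a$, by (F1) and $e^{-u}\le1/u$. This proves (F2). ∎

For the rest of this subsection, assume the hypotheses of Theorem 1. Write
$$z^i=(-R^i,y^i,\zeta^i),\qquad x^i=(a^i,b^i,s^i),\qquad x=(a,b,s).$$
Let $\psi(z)=\max_{x\in\mathcal X}\{\langle z,x\rangle-\frac12\|x\|^2\}$.

**Lemma 3.** *At all times, $\|x^i\|\le0.03$, and the numbers $\mu^i=R^i+a^i$ are nonnegative and satisfy*
$$\mu^i\big(a^i-q(b^i,s^i)\big)=0,\qquad b^i_l=\frac{[y^i_l]_+}{1+\theta^i_l\mu^i},\qquad s^i=\zeta^i-\mu^iq_s(b^i,s^i).\tag{4}$$
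*Moreover, $\mu^i\|b^i\|^2\le10^{-3}$, and $\max_iy^i_l>0$ for each $l$. In particular, $b\ne0$.*

*Proof.* Put $r=\frac1{100}$. Lemma 1 with $p=0$ gives $\operatorname{avg}\psi(z^i)\le r^2/2$. Hence some member $j$ has $\frac12\|x^j\|^2\le\psi(z^j)\le r^2/2$. The differences $z^i-z^j$ are constant and have norm at most $2r$. Therefore $\|x^i\|\le3r$ and, by convexity,
$$\psi(z^i)\le\psi(z^j)+\langle x^i,z^i-z^j\rangle\le7r^2.$$

Only the constraints $q\le a$ and $b\ge0$ can thus be active at $x^i$. The optimality conditions for the projection are then (4), with $\mu^i$ the multiplier of $q\le a$. They also give
$$\psi(z^i)=\tfrac12\|x^i\|^2+\mu^i\big(\langle b^i,\nabla_bq\rangle+s^iq_s-q\big).\tag{5}$$
By (Q1), the last bracket is at least $0.9\|b^i\|^2$. So $\mu^i\|b^i\|^2\le10^{-3}$.

Finally, $Y=\max_iy^i_l$ is initially positive. The target has nonnegative $b$-coordinates, so $\dot Y\ge-b_l\ge-[Y]_+$ by (4). Thus $Y$ stays positive. ∎

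The next lemma is where disagreement between the members is used.

**Lemma 4.** *For all large $t$, we have $T(x)-x=-\nabla f(T(x))$.*

*Proof.* By Lemma 1, $b\to0$, and hence every $b^i\to0$. We first bound the depth $D=a-q(b,s)$ from below.

Put $\Delta^i=(b^i-b,\,s^i-s)$. Since $b^i\ge0$, we have $\|b+\tau(b^i-b)\|\ge(1-\tau)\|b\|$ for $\tau\in[0,1]$. Taylor's formula and (Q2) give
$$D\ \ge\ \operatorname{avg}q(b^i,s^i)-q(b,s)\ \ge\ \tfrac14\|b\|^2\operatorname{avg}\|\Delta^i\|^2.\tag{6}$$

Choose $l$ with $b_l\ge\|b\|/2$. Let members $j$ and $k$ have the largest and smallest $y_l^i$. The gap $y^j_l-y^k_l$ is at least a constant $\delta>0$, by the hypothesis on the initial states.

If $y^k_l\le0$, then $b^k_l=0$ and $\|\Delta^k\|\ge\|b\|/2$. Otherwise, (4) gives
$$\delta\le(b^j_l-b^k_l)+\mu^j\big(q_{b_l}(b^j,s^j)-q_{b_l}(b^k,s^k)\big)+(\mu^j-\mu^k)\,q_{b_l}(b^k,s^k).$$
Any two multipliers differ by less than $1$, so the last term tends to zero. Some member has $\|b^i\|\ge\|b\|$, so Lemma 3 gives $\mu^j\le2/\|b\|^2$. Since $\nabla q$ is Lipschitz, $\|\Delta^j-\Delta^k\|\ge c\|b\|^2$ for large $t$. In both cases, (6) yields
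$$D\ge c\|b\|^6.$$

It follows that $2\|\nabla f(x)\|\le D$ for large $t$. Indeed, if $a\ge2q(b,s)$, then $D\ge a/2$ and (F1) suffices. Otherwise $a\le2.04\|b\|^2$, and (F1) gives $\|\nabla f(x)\|\le e^{-1/(17\|b\|)}=o(\|b\|^6)$.

Let $\hat x$ be the unconstrained proximal point, defined by $\hat x=x-\nabla f(\hat x)$. Monotonicity gives $\|\hat x-x\|\le\|\nabla f(x)\|$. Moreover, $\hat a\le a$, $\hat b\ge b$, and $\hat s=s$. The function $q-a$ is 2-Lipschitz where $\|b\|\le\frac12$, so
$$q(\hat b,\hat s)-\hat a\le-D+2\|\nabla f(x)\|\le0.$$
Thus $\hat x\in\mathcal X$, and $T(x)=\hat x$. ∎

*Proof of Theorem 1.* Consider only times at which Lemma 4 holds. Write $T(x)=(\hat a,\hat b,s)$ and $R=R^1$. Then $\hat b\ge b\neq0$ and $0<\hat a\le a$. By Lemma 2,
$$\dot R=f_a(T(x))>0,\qquad0\le\dot y^i_l\le\dot R,\qquad\dot\zeta^i=0.$$

*Step 1: The dual states escape.* If $R$ were bounded, every $z^i$ would converge, and $\max_iy^i_1$ would have a positive limit. By (4), $b_1$ would then stay bounded away from zero, contradicting Lemma 1. Hence $R\to\infty$. Consequently $\mu^i/R\to1$, and eventually $a^i=q(b^i,s^i)$.

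Since all $b^i$ are nonnegative, $\|b\|^2\le\operatorname{avg}\|b^i\|^2\le N\|b\|^2$. With Lemma 3, this gives
$$a\asymp\|b\|^2,\qquad\|b\|\le CR^{-1/2}.\tag{7}$$

*Step 2: The boundary force does not vanish.* Define
$$W=\operatorname{avg}\big(\psi(z^i)-\tfrac12(\zeta^i)^2\big).$$
By (4) and (5), its $i$th term equals
$$\tfrac12\big((a^i)^2+\|b^i\|^2\big)+\mu^i\big(\langle b^i,\nabla_bq\rangle-q\big)-\tfrac12(\mu^iq_s)^2.$$
The middle bracket lies between $0.95\|b^i\|^2$ and $1.06\|b^i\|^2$. The last term has size at most $10^{-4}\mu^i\|b^i\|^2$. Hence $W\asymp R\|b\|^2$.

The $\zeta^i$ are constant, $x=T(x)+\nabla f(T(x))$, and $f$ is homogeneous of degree two. Therefore (F2) and (7) give
$$-\dot W=\langle x,\nabla f(T(x))\rangle=2f(T(x))+\|\nabla f(T(x))\|^2\le C\|b\|^3\dot R\le CR^{-3/2}\,W\dot R.\tag{8}$$
Since $R^{-3/2}$ is integrable at infinity, $W$ stays bounded away from zero. So $\|b\|\asymp R^{-1/2}$.

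By (4), some member has $\|[y^i]_+\|\asymp\sqrt R$. The $y^i$ differ by constants, so all members do. Applying (4) again,
$$\mu^i\|b^i\|^2\ge c\quad\text{for every }i.\tag{9}$$
We also record that (F2) and (7) give $\|T(x)-x\|\le C\|b\|^3$.

*Step 3: The force keeps reversing.* We claim that there are arbitrarily late times at which all members have $\chi(b^i)\ge\frac35$, and others at which all have $\chi(b^i)\le-\frac35$.

In Problem A, $y^i/y^j\to1$ and $\mu^i/\mu^j\to1$. By (4) and (Q1), eventually $|\log b^i-\log b|\le0.1$. Since $\log b\to-\infty$, the claim holds at times when $\log b$ is within $0.1$ of $\pm\pi/2$ modulo $2\pi$.

In Problem B, define $G$ and $\kappa_0$ as in the proof of Lemma 2, at the point $T(x)$. We have $\|\hat b\|\asymp\|b\|$ and $q(\hat b,s)\le\hat a\le a$, so $\kappa_0\asymp R^{-1/2}$. The vector $dy^i/dR$ is the mean of $\kappa v(\kappa)$ under the probability density proportional to $(\hat a-G)\rho$ on $(0,\kappa_0)$. By (3), this weight is

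- at most $\kappa_0\|\hat b\|_1e^{-2/\kappa_0}$ on $(0,\kappa_0/2)$;
- at least $\frac1{40}\kappa_0\|\hat b\|_1e^{-5/(3\kappa_0)}$ on $(0.6\kappa_0,\,0.8\kappa_0)$.

So the probability of $(0,\kappa_0/2)$ tends to zero. On $(\kappa_0/2,\kappa_0)$, we have $v(\kappa)=v(R^{-1/2})+o(1)$, because $\omega$ is a double logarithm. Thus
$$dy^i/dR=\lambda(R)\big(v(R^{-1/2})+o(1)\big),\qquad\lambda(R)\asymp R^{-1/2}.$$

Integrate this relation. The range below $R/\log R$ contributes $o(\sqrt R)$, and on the remaining range $v$ varies by $o(1)$. Hence
$$y^i=\Lambda(R)\big(v(R^{-1/2})+o(1)\big),\qquad\Lambda(R)\asymp\sqrt R.$$
Along two sequences of times, the ratios $y^i_1/y^i_2$ therefore tend to $3$ and to $\frac13$, for all $i$ at once. By (4) and (Q1), eventually $b^i_1\ge2b^i_2$ along the first sequence and $b^i_2\ge2b^i_1$ along the second. This proves the claim.

*Step 4: Conclusion.* If $\pm\chi(b^i)\ge\frac35$, then $\pm q_s(b^i,s^i)\ge\|b^i\|^2/20$. By (4) and (9), there are arbitrarily late times with $s\le\operatorname{avg}\zeta^i-c$, and others with $s\ge\operatorname{avg}\zeta^i+c$. Since $\operatorname{avg}\zeta^i$ is constant, $x(t)$ does not converge. Its cluster set is a compact connected subset of the segment $\operatorname{SOL}$, and so is a nondegenerate segment. ∎

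Now consider the discrete-time ensemble
$$z^i_{t+1}=z^i_t+\alpha\big(T(x_t)-x_t\big),\qquad0<\alpha\le1.\tag{10}$$
For one Euclidean member with a feasible start and $\alpha=1$, this is the proximal point algorithm, which converges [7].

**Corollary 1.** *Under the hypotheses of Theorem 1, the averages $x_t$ generated by (10) do not converge.*

*Proof.* Since $\nabla\Psi$ is 1-Lipschitz, (1) shows that each step decreases $V_p$ by at least $\frac\alpha2\|T(x_t)-x_t\|^2$. Hence $x_t$ approaches $\operatorname{SOL}$, and the bounds of Lemma 3 hold. The quantity $Y=\max_iy^i_l$ stays positive, because it drops by at most $\alpha b_l<Y$. Lemma 4 concerns one state at a time and is unchanged, as is Step 1.

Convexity of $\Psi$ gives $W_{t+1}-W_t\ge\langle x_t,z_{t+1}-z_t\rangle$, so (8) becomes
$$W_{t+1}\ge\big(1-CR_t^{-3/2}(R_{t+1}-R_t)\big)W_t.$$
The increments of $R$ tend to zero, so $W_t$ again stays bounded away from zero. In Step 3 the integral becomes a sum. Also $\log\|b\|$ changes by $o(1)$ per step, because $\|x_{t+1}-x_t\|\le C\|b\|^3$. Steps 3 and 4 therefore apply. ∎

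**Remark 1.** The proof of [1, Corollary 1] treats $h$ as differentiable, with $z=\nabla h(x)$. This need not hold for $h^{\rm en}$, which can fail to have any subgradient at a solution; see the proof of Theorem 4(ii).

### C. When convergence is inherited

The next result shows which features of the examples cannot be removed. For polytopes, its proof adapts a known argument for Bregman functions; see [4].

**Theorem 2.** *Suppose that $\mathcal X$ is a polytope, is strictly convex, or has dimension at most two. Then every ensemble (2) with continuous, 1-strongly convex functions $h^i$ converges to a solution, from all initial dual states.*

*Proof.* Call $p\in\mathcal X$ *conical* if, for some $\varepsilon>0$, we have $p+\varepsilon(x-p)/\|x-p\|\in\mathcal X$ for all $x\in\mathcal X\setminus\{p\}$.

Suppose that $x_k=x(t_k)\to p$ with $t_k\to\infty$ and $p$ conical, and put $z_k=z(t_k)$. If some $x_k=p$, then $V_p$ vanishes from then on. Otherwise, the inclusion $z_k\in\partial h^{\rm en}(x_k)$ gives
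$$\Big(\frac{\varepsilon}{\|x_k-p\|}-1\Big)\langle z_k,x_k-p\rangle\le\sup_{\mathcal X}h^{\rm en}-\inf_{\mathcal X}h^{\rm en}<\infty.$$
So $\limsup\langle z_k,x_k-p\rangle\le0$. By lower semicontinuity,
$$V_p(z_k)=h^{\rm en}(p)-h^{\rm en}(x_k)+\langle z_k,x_k-p\rangle\to0.$$
Thus $x(t)$ converges whenever it has a conical cluster point. This settles polytopes, all of whose points are conical.

If some solution $p$ is interior, then $V_p$ is coercive, so $z$ is bounded and Lemma 1 applies. Otherwise $\operatorname{SOL}$ is a convex subset of the boundary. For strictly convex $\mathcal X$, it is a point. In the plane, it is a point or a segment whose relative interior consists of conical points. If no cluster point is conical, the connected cluster set consists of endpoints, and so is a single point. ∎

## IV. Loss of Exponential Convergence

In this section, all members are Euclidean, and $F$ is $m$-strongly monotone with solution $p$.

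**Proposition 2.** *A lone member with $z^1(0)\in\mathcal X$ satisfies $\|x(t)-p\|\le e^{-mt/(1+m)}\|x(0)-p\|$. Every ensemble satisfies*
$$\frac1t\int_0^t\|x-p\|\,d\tau\le Ct^{-1/2}.\tag{11}$$

*Proof.* The resolvent satisfies $\|T(x)-p\|\le\|x-p\|/(1+m)$, so
$$\dot V_p\le-\tfrac m{1+m}\|x-p\|^2.\tag{12}$$
Integrating and applying Cauchy–Schwarz gives (11). A lone member stays in $\mathcal X$, by the proof of Proposition 1. For it $V_p=\frac12\|x-p\|^2$, and (12) gives the exponential bound. ∎

The gap between the two bounds is real, and it does not depend on the proximal design. For $k\ge2$, let
$$\mathcal X_k=\{(a,b)\in\mathbb R^2:|b|^k\le a\le1\},\qquad F(x)=x,\qquad p=0.$$

**Theorem 3.** *Let $N\ge2$ Euclidean members on $\mathcal X_k$ start from dual states whose $b$-coordinates are not all equal. Let them follow any common measurable update $\dot z^i=u(t)$, and let $L>0$.*

*(i) If $\|u\|\le L$, then $\|x(t)\|\ge c\,(1+t)^{-k/(k-1)}$ for all $t\ge0$.*

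*(ii) If $\|u\|\le L\|x\|$, then $\frac1t\int_0^t\|x\|\,d\tau\ge c\,t^{-k/(2k-1)}$ for all $t\ge1$.*

*The order in (ii) is attained by the proximal design with two members started at $(1,\pm\frac12)$.*

*Proof.* Write $z^i=(-R^i,y^i)$. The differences $y^i-y^j$ are constant, so at every time some member has $|y^i|\ge c_0>0$. If $a^i<1$, the optimality conditions for its projection give
$$|y^i|=|b^i|+\mu k|b^i|^{k-1},\qquad0\le\mu=R^i+a^i\le1+\|z^i\|.$$
Since $|b^i|\le(a^i)^{1/k}$, it follows that
$$c_0\le(a^i)^{1/k}+k(1+\|z^i\|)(a^i)^{(k-1)/k}.$$
Together with the trivial case $a^i=1$, this yields
$$\|x\|\ge a^i/N\ge c\,(1+\|z\|)^{-k/(k-1)}.\tag{13}$$

In case (i), $\|z\|\le Lt$, and the bound follows. In case (ii), put $J(t)=1+\int_0^t\|x\|\,d\tau$. Then $\|z\|\le LJ$, so (13) gives $\dot J\ge cJ^{-k/(k-1)}$. Integrating, $J^{(2k-1)/(k-1)}\ge1+ct$, which proves (ii).

For the last statement, $T(x)=x/2$. By symmetry, $z^{1,2}=(-R,\pm\frac12)$, $x=(a,0)$, and $\dot R=a/2$. Since $0\in\mathcal X_k$, we have $\langle z^i,x^i\rangle\ge0$. Hence $Ra\le\frac12|b^i|\le\frac12a^{1/k}$. For $R>0$ this gives $\dot R\le\frac12(2R)^{-k/(k-1)}$. Therefore
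$$\int_0^t\|x\|\,d\tau=2\big(R(t)-R(0)\big)=O\big(t^{(k-1)/(2k-1)}\big).\qquad∎$$

As $k\to\infty$, the exponent in (ii) tends to $\frac12$. So (11) has the best exponent valid on all convex bodies. Already for the parabola $\mathcal X_2$, the time-averaged error is at least of order $t^{-2/3}$.

**Remark 2.** Part (i) covers every TMD design with continuous $S$ and $\Phi$. Part (ii) covers $\Phi=\eta F$ with $\eta>0$, all $\alpha$ and $\beta$, and every $S$ that is $L_S$-Lipschitz and $\sigma$-strongly monotone. Indeed, testing the inclusion that defines $T$ at $0$ gives $\langle S(T(x))-S(x),T(x)\rangle\le0$. Hence $\sigma\|T(x)-x\|\le L_S\|x\|$, and the update is bounded by a multiple of $\|x\|$.

We finish by identifying the sets on which exponential convergence survives.

**Theorem 4.** *Consider ensembles (2) of Euclidean members.*

*(i) If $\mathcal X$ is a polytope, then for every strongly monotone $F$ and all initial states, $x(t)$ converges exponentially. The constants may depend on the problem and the initial states.*

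*(ii) If $\mathcal X$ has uncountably many extreme points, there is $p\in\mathcal X$ with the following property. For $F(x)=x-p$, every $N\ge2$, and almost every initialization, $\int_0^\infty\|x-p\|\,dt=\infty$.*

*Proof.* (i) The map $\nabla\Psi$ is piecewise affine. By Robinson's theorem [9], a set-valued map whose graph is a finite union of polyhedra is locally upper Lipschitz. Apply this to the inverse of $\nabla\Psi$. Whenever $x=\nabla\Psi(z)$ is close enough to $p$, there is $z^*$ with $\nabla\Psi(z^*)=p$ and $\|z-z^*\|\le C\|x-p\|$. By convexity,
$$V_p(z)\le\langle x-p,z-z^*\rangle\le C\|x-p\|^2.$$
Since $x(t)\to p$, (12) gives $\dot V_p\le-cV_p$ for large $t$.

(ii) Normal cones at distinct points have disjoint interiors, so only countably many have nonempty interior. Choose an extreme point $p$ whose normal cone spans a proper subspace $E$.

Here $\dot z=(p-x)/2$. If the integral is finite, each $z^i$ converges to some $\bar z^i$, and $\operatorname{avg}P_{\mathcal X}(\bar z^i)=p$. Since $p$ is extreme, $P_{\mathcal X}(\bar z^i)=p$ for all $i$. That is, $\bar z^i-p\in\mathcal N_{\mathcal X}(p)$. Consequently,
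$$z^1(0)-z^2(0)=\bar z^1-\bar z^2\in E,$$
which holds only on a null set. Outside this set, the same argument shows that $\nabla\Psi$ never takes the value $p$, so $\partial h^{\rm en}(p)=\emptyset$. ∎

A semialgebraic convex body has either finitely or uncountably many extreme points. Among such bodies, Euclidean ensembles therefore retain exponential convergence exactly on polytopes.

## V. Conclusions

Under the proximal design, geometric ensembles always approach the solution set, but they need not inherit convergence to a point or exponential rates. Both can be lost when Euclidean members differ only in their initial states. Convergence to a point can fail in dimension three and not below, and the optimal exponent for the time-averaged error on strongly monotone problems is $\frac12$.

Our nonconvergence examples concern the proximal design and use an objective that is flat along part of its domain. We do not know whether nonconvergence is possible when both $\mathcal X$ and $F$ are semialgebraic. Theorem 4 also leaves open the bodies with countably infinitely many extreme points.
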